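# A short proof of Eldén's formula for the Fréchet derivative in partial least squares regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In partial least squares regression, the prediction and the regression coefficients depend non-linearly on the response. Eldén expressed their Fréchet derivatives through a recursion obtained by differentiating the Golub–Kahan factorization. His formulas assume $t$ bidiagonalization steps without breakdown. They refer to the problem projected onto the computed basis vectors, which is the original problem when $t$ is the rank of the data matrix. We prove the same formulas, under the same assumptions, without differentiating the factorization. If the bidiagonalization recursion is applied to a perturbed response with its coefficients frozen, it gives an exact basis of the perturbed Krylov subspace that is affine in the perturbation. The derivative can then be read off from the normal equations, and the part of Eldén's recursion needed for the prediction is the frozen recursion written in coordinates.

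*MSC:* 62J05, 65F10

*Keywords:* Partial least squares; Golub–Kahan bidiagonalization; Krylov subspace; Fréchet derivative; Degrees of freedom

## 1. Introduction

Given a data matrix $X\in\mathbb R^{m\times n}$ and a response $y\in\mathbb R^m$, partial least squares (PLS) minimizes $\|X\beta-y\|$ over a Krylov subspace of dimension $k$ [1]. A basis of this subspace is provided by Golub–Kahan (GK) bidiagonalization [2]. Since the subspace depends on $y$, the coefficient vector $H_k(y)$ and the prediction $F_k(y)=XH_k(y)$ are non-linear functions. Their Fréchet derivatives $J_k^H$ and $J_k^F$ measure sensitivity to the response, and

$$D_k=1+\operatorname{tr}J_k^F \tag{1}$$

is used as the number of degrees of freedom in model selection [3].

These derivatives have been obtained in several ways. One can differentiate the algorithm statement by statement [3–5]. Phatak, Reilly and Penlidis [6] and Krämer and Sugiyama [3, Proposition 4] differentiate an explicit expression in the monomial Krylov basis, and in [3] the result is then transformed to the orthonormal basis. Gratton, Titley-Peloquin, Toint and Tshimanga Ilunga [7] give the Jacobian of the conjugate gradient iterate, which covers PLS through the normal equations.

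Eldén [8] differentiates the GK factorization. He splits the result into six block equations, solves these by a recursion (Algorithm D), rewrites the recursion as a block triangular system, and inserts the solution into an expansion of the projector. This yields his main result, a formula for $J_k^F$ [8, Theorem 3], and a companion formula for $J_k^H$ [8, Theorem 4]. Both assume $t\ge k$ steps without breakdown, and both concern the problem projected onto the basis vectors from these $t$ steps.

The purpose of this paper is to give a short proof of these two theorems in the same setting. The idea is that *the subspace generated by the GK recursion does not depend on the coefficients used in it*. We may therefore keep the old coefficients when $y$ is perturbed. The resulting basis has three useful properties.

- It is affine in the perturbation, so no recursion coefficient or normalization has to be differentiated.
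- It is orthonormal at the unperturbed point, so the inverse Gram matrix and the change of basis of the monomial approach disappear.
- Its coordinates satisfy the equations of Algorithm D, so these need no separate derivation.

The formulas are Eldén's, and the tools are familiar. Replacing the PLS basis by a Krylov basis that is linear in $y$ is the idea of [3,6], which are the closest earlier work. Our Lemma 2 is [3, Proposition 4] in another basis. It is also an instance of the derivative of a projector [9], although we prove it directly. Fixed Lanczos polynomials are applied separately to data and noise in, e.g., [10]. Our contribution is the use of the frozen basis to shorten the derivation, and its identification with Algorithm D.

Section 2 recalls the GK recursion. Sections 3.1 and 3.2 contain the proof of the main theorem, and in Section 3.3 we deduce the companion theorem from it. Section 4 gives a small example.

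### 1.1. Notation

We use the Euclidean vector norm and the spectral matrix norm. The pseudoinverse of $X$ is $X^+$, and $e_j$ is the $j$th unit vector. In recursions, terms with an index $0$ or $t+1$ are omitted. Arithmetic is exact throughout.

## 2. Partial least squares regression

The GK recursion for the pair $(X,y)$ is

$$v_1=\tau X^Ty, \tag{2a}$$

$$\alpha_ju_j=Xv_j-\gamma_{j-1}u_{j-1},\qquad j=1,\dots,k, \tag{2b}$$

$$\gamma_jv_{j+1}=X^Tu_j-\alpha_jv_j,\qquad j=1,\dots,k-1, \tag{2c}$$

where the positive coefficients $\tau,\alpha_j,\gamma_j$ normalize the $u_j$ and $v_j$ to length one. We say that the recursion *runs $k$ steps* if none of the vectors to be normalized is zero. In that case $U_k=(u_1,\dots,u_k)$ and $V_k=(v_1,\dots,v_k)$ have orthonormal columns [2]. This is the only result that we quote.

Let $B_k$ be the upper bidiagonal matrix with diagonal $\alpha_1,\dots,\alpha_k$ and superdiagonal $\gamma_1,\dots,\gamma_{k-1}$. Then (2b) reads $XV_k=U_kB_k$, and PLS is defined by

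$$F_k(y)=U_kU_k^Ty,\qquad H_k(y)=V_kB_k^{-1}U_k^Ty. \tag{3}$$

We have $XH_k=F_k$, and every $v_j$ lies in the range of $X^T$. Therefore

$$H_k=X^+F_k. \tag{4}$$

## 3. Computing Fréchet derivatives

We first describe the setting of [8]. Assume that the recursion runs $t$ steps, let $1\le k\le t$, and write $U_t=(U_k\ \ \mathcal U_k)$. In [8, (13)], PLS for a perturbed response $\bar y$ is applied to $\min_x\|B_tx-U_t^T\bar y\|$, with $\beta=V_tx$. Equivalently, $X$ is replaced by the fixed matrix

$$X_t=U_tB_tV_t^T=XV_tV_t^T. \tag{5}$$

We call this the *projected problem*. If $t=\operatorname{rank}X$, then $V_t$ spans the range of $X^T$, and $X_t=X$.

From (5) and (2a) we have $X_t^Ty=X^Ty$, and

$$X_tv_i=\alpha_iu_i+\gamma_{i-1}u_{i-1},\qquad X_t^Tu_i=\alpha_iv_i+\gamma_iv_{i+1},\qquad 1\le i\le t. \tag{6}$$

Thus the first $t$ steps for $(X_t,y)$ give the same vectors and coefficients as those for $(X,y)$. In particular, $\tau=1/\|B_t^TU_t^Ty\|$.

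### 3.1. Perturbation theory

In this subsection $X$ is any matrix such that the recursion for $(X,y)$ runs $k$ steps.

Freeze $\tau,\alpha_j,\gamma_j$ at their values for $y$, and run (2) with an arbitrary vector $w$ in place of $y$. Denote the resulting vectors by $u_j[w]$ and $v_j[w]$, and put $U_k[w]=(u_1[w],\dots,u_k[w])$. These quantities are *linear* in $w$, and $U_k[y]=U_k$.

**Lemma 1.** *For all sufficiently small $h$, the GK recursion for $(X,y+h)$ runs $k$ steps, and its basis matrix $\bar U_k$ has the same range as $U_k+U_k[h]$.*

**Proof.** Put $A=XX^T$, and consider (2) with any vector $w$ in place of $y$ and any nonzero coefficients. Multiplying (2a) and (2c) by $X$ gives

$$Xv_1=\tau Aw,\qquad \gamma_jXv_{j+1}=Au_j-\alpha_jXv_j .$$

By induction from these equations and (2b), each of $Xv_j$ and $u_j$ has the form $\pi(A)w$, where the polynomial $\pi$ has exact degree $j$, vanishes at $0$, and depends only on the coefficients. Hence $u_1,\dots,u_k$ span the same space as $Aw,\dots,A^kw$, whatever the coefficients are.

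Now take $w=y+h$. The frozen coefficients give $U_k+U_k[h]$. The normalizing coefficients, which by continuity exist and are nonzero for small $h$, give $\bar U_k$. □

**Lemma 2.** *The function $F_k$ is Fréchet differentiable at $y$, and*

$$J_k^Fh=U_kU_k^Th+U_kE_\perp^Ty+E_\perp U_k^Ty,\qquad E_\perp=(I-U_kU_k^T)\,U_k[h]. \tag{7}$$

**Proof.** Put $E=U_k[h]$, $W=U_k+E$, $z=U_k^Ty$ and $r=y-U_kz$. By Lemma 1, $F_k(y+h)$ is the orthogonal projection of $y+h$ onto the range of $W$. Write it as $W(z+d)$. The normal equations are

$$W^TWd=W^T(y+h-Wz)=(U_k+E)^T(r+h-Ez).$$

Since $U_k^Tr=0$, $E=O(\|h\|)$ and $W^TW=I+O(\|h\|)$, they give

$$d=E^Tr+U_k^T(h-Ez)+O(\|h\|^2).$$

Consequently

$$F_k(y+h)-F_k(y)=Ez+Wd=U_kU_k^Th+U_kE^Tr+E_\perp z+O(\|h\|^2).$$

The three leading terms are linear in $h$, and $E^Tr=E_\perp^Ty$. □

### 3.2. The Fréchet derivative of $F_k(y)$

We now define the matrices in Eldén's formula. Given $\psi\in\mathbb R^{t-1}$, set $(p_{21},\dots,p_{t1})^T=\psi$ and compute, for $j=1,\dots,t-1$,

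$$\alpha_jq_{ij}=\alpha_ip_{ij}+\gamma_ip_{i+1,j}-\gamma_{j-1}q_{i,j-1},\qquad j<i\le t, \tag{8a}$$

$$\gamma_jp_{i,j+1}=\alpha_iq_{ij}+\gamma_{i-1}q_{i-1,j}-\alpha_jp_{ij},\qquad j+1<i\le t. \tag{8b}$$

This determines all $p_{ij}$ and $q_{ij}$ with $i>j$ as linear functions of $\psi$. It is the part of [8, Algorithm D] that computes entries below the diagonal: (8a) is steps 1, 2, 5(c), 5(d) and 7, and (8b) is steps 3 and 5(g).

For $j\le k$, let $K_{j1}^{(k)}$ be the matrix of the map $\psi\mapsto(q_{k+1,j},\dots,q_{tj})^T$. With $z=U_k^Ty$, put

$$\widetilde K_k=\begin{pmatrix}y^T\mathcal U_kK_{11}^{(k)}\\ \vdots\\ y^T\mathcal U_kK_{k1}^{(k)}\end{pmatrix},\qquad \check K_k=\sum_{j=1}^kz_jK_{j1}^{(k)}. \tag{9}$$

Finally, let $\widehat B_t$ be $B_t$ without its first column.

**Theorem 3** (Eldén [8, Theorem 3]). *Assume that the GK recursion for $(X,y)$ runs $t$ steps, and let $1\le k\le t$. For the projected problem, $F_k$ is Fréchet differentiable at $y$, and*

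$$J_k^F=U_kU_k^T+\tau\,U_t\begin{pmatrix}\widetilde K_k\\ \check K_k\end{pmatrix}\widehat B_t^TU_t^T. \tag{10}$$

**Proof.** The frozen recursion for $X_t$, applied to $h$, is

$$\alpha_ju_j[h]=X_tv_j[h]-\gamma_{j-1}u_{j-1}[h],\qquad \gamma_jv_{j+1}[h]=X_t^Tu_j[h]-\alpha_jv_j[h],$$

with $v_1[h]=\tau V_tB_t^TU_t^Th$. Multiply the first equation by $u_i^T$ and the second by $v_i^T$, and use (6). The result is exactly (8), with

$$q_{ij}=u_i^Tu_j[h],\qquad p_{ij}=v_i^Tv_j[h],\qquad \psi=\tau\widehat B_t^TU_t^Th .$$

Hence

$$G:=\mathcal U_k^TU_k[h]=\big(K_{11}^{(k)}\psi,\ \dots,\ K_{k1}^{(k)}\psi\big).$$

The columns of $U_k[h]$ lie in the range of $U_t$, so $E_\perp=\mathcal U_kG$. Lemma 2, applied to $X_t$, gives

$$J_k^Fh=U_kU_k^Th+U_kG^T\mathcal U_k^Ty+\mathcal U_kGz. \tag{11}$$

By (9), $G^T\mathcal U_k^Ty=\widetilde K_k\psi$ and $Gz=\check K_k\psi$. This is (10). □

The proof of the main theorem is now complete. We add two remarks that connect it with earlier descriptions of the derivative.

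First, in [8] the $q_{ij}$ arise as derivatives of the coordinates of the orthonormal basis vectors $\bar u_j$ for $(X_t,y+h)$. This interpretation also follows from Lemma 1. We have $\bar u_j=(U_j+U_j[h])c$ for some $c$, and multiplication by $U_j^T$ shows that $c\to e_j$ as $h\to0$. Thus $u_i^T\bar u_j=u_i^TU_j[h]c=q_{ij}+o(\|h\|)$ for $i>j$.

Second, Lemma 2 has a closed form, which holds for any $(X,y)$ for which the recursion runs $k$ steps. As in the proof of Lemma 1, write $u_j[w]=\pi_j(A)w$ with $A=XX^T$, and put $R=I-\sum_{j\le k}z_j\pi_j(A)$. In the notation of Lemma 2, $Ez=(I-R)h$ and $r=Ry$. Polynomials in $A$ are symmetric and commute, so $u_j[h]^Tr=u_j^TRh$, that is, $E^Tr=U_k^TRh$. Then (7) becomes

$$J_k^F=I-(I-2U_kU_k^T)R. \tag{12}$$

This is the PLS counterpart of the conjugate gradient Jacobian of [7], and we claim no novelty for it.

### 3.3. The Fréchet derivative of $H_k(y)$

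By (4), $J_k^H=X^+J_k^F$, so no further perturbation analysis is needed. It remains to check that, for the projected problem, this agrees with the expression in [8].

Let $P=(p_{ij})$ and $Q=(q_{ij})$ be the strictly lower triangular $t\times t$ matrices given by (8). The remaining steps of Algorithm D form $\dot P=P-P^T$, $\dot Q=Q-Q^T$, and the upper bidiagonal matrix $\dot B$ with diagonal and superdiagonal entries

$$\dot\alpha_j=\gamma_jp_{j+1,j}-\gamma_{j-1}q_{j,j-1},\qquad \dot\gamma_j=\alpha_{j+1}q_{j+1,j}-\alpha_jp_{j+1,j}. \tag{13}$$

For us the dots are only labels. Put $C=(e_1,\dots,e_k)\in\mathbb R^{t\times k}$, $g=U_t^Ty$ and $\omega=B_k^{-1}z$. The six matrices of [8, (46)–(51)] are those of the following linear functions of $\psi$ (note that $\breve K_k$ differs from $\check K_k$):

$$
\begin{aligned}
\breve M_k\psi&=PC\omega, & \widehat M_k\psi&=C^TP^TC\omega,\\
\breve K_k\psi&=C^TQCz, & \widehat K_k\psi&=C^TQ^Tg,\\
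\breve N_k\psi&=(\dot\gamma_1\omega_2,\dots,\dot\gamma_{k-1}\omega_k,0)^T, &\quad \widehat N_k\psi&=(\dot\alpha_1\omega_1,\dots,\dot\alpha_k\omega_k)^T .
\end{aligned}
$$

**Theorem 4** (Eldén [8, Theorem 4]). *Under the assumptions of Theorem 3, the function $H_k$ of the projected problem is Fréchet differentiable at $y$, and*

$$J_k^H=V_kB_k^{-1}U_k^T+\tau\Big(V_t\breve M_k-V_k\widehat M_k-V_kB_k^{-1}\big(\breve N_k+\widehat N_k-\widehat K_k+\breve K_k\big)\Big)\widehat B_t^TU_t^T. \tag{14}$$

**Proof.** We first show that

$$B_t\dot P-\dot QB_t=\dot B. \tag{15}$$

The $(i,j)$ entry on the left is $\alpha_i\dot P_{ij}+\gamma_i\dot P_{i+1,j}-\alpha_j\dot Q_{ij}-\gamma_{j-1}\dot Q_{i,j-1}$. It vanishes for $i>j$ by (8a), and for $j>i+1$ by (8b) with $i$ and $j$ interchanged. For $j=i$ and $j=i+1$ it equals $\dot\alpha_i$ and $\dot\gamma_i$, by (13).

Let $x$ be the right hand side of (14) applied to $h$, and let $\psi=\tau\widehat B_t^TU_t^Th$. Every upper triangular matrix $T$ satisfies $TC=CC^TTC$. Using this for $P^T$ and $Q^T$, together with $z=C^Tg$, we get

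$$x=V_t\dot PC\omega+V_kB_k^{-1}\big(U_k^Th-C^T\dot BC\omega-C^T\dot Qg\big).$$

Multiply by $X_t$, and use $X_tV_t=U_tB_t$ and $X_tV_kB_k^{-1}=U_tC$. By (15),

$$B_t\dot PC\omega=\dot QCz+CC^T\dot BC\omega,$$

so the terms with $\dot B$ cancel. Since $\dot Q$ is skew-symmetric with lower left block $G$, what remains is

$$X_tx=U_kU_k^Th+U_t\big(\dot QCC^T-CC^T\dot Q\big)g=U_kU_k^Th+U_t\begin{pmatrix}0&G^T\\ G&0\end{pmatrix}g .$$

By (11) this equals $J_k^Fh$. The vector $x$ lies in the range of $V_t$, which is the range of $X_t^T$. Hence $x=X_t^+J_k^Fh$, and this is $J_k^Hh$ by (4). □

## 4. A numerical example

The following example can be checked by hand. Let

$$X=\begin{pmatrix}1&1&0\\0&1&1\\0&0&1\end{pmatrix},\qquad y=\begin{pmatrix}1\\-1\\1\end{pmatrix},\qquad k=2.$$

Then $U_3=V_3=I$, and all coefficients equal $1$. With $t=3$ we have $\psi=(h_1+h_2,\ h_2+h_3)^T$. Recursion (8) gives

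$$q_{21}=p_{32}=\psi_1+\psi_2,\qquad q_{31}=\psi_2,\qquad q_{32}=\psi_1,$$

and (10) yields

$$J_2^F=\begin{pmatrix}1&1&1\\1&2&0\\-1&0&1\end{pmatrix}.$$

The same matrix is obtained from (12), with $R=I-3A+A^2$.

If we stop at $t=2$, then (10) gives $\operatorname{diag}(1,1,0)$ instead. The two matrices differ even on the range of $U_2$. Thus, for $t<\operatorname{rank}X$, the restriction of Theorem 3 to the projected problem cannot be removed. The derivative for the original problem is then given by (7) or (12).
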